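# The Price of Monotone Tuning of Multi-dimensional Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An output probability of a multi-dimensional classifier is naturally raised by monotone tuning, in which parameters move only in favour of the intended classes. We determine how much this restriction can cost in terms of the Chan–Darwiche distance between old and new outputs. We consider strictly positive classifiers with $m$ unconnected class variables and at most $d$ class parents per feature, $2\le d\le m$, tuned for a fully observed instance. The worst-case ratio between the best monotone tuning and the best unrestricted tuning is shown to be $\min\{m,\pi^2d^2/4\}$, to within a factor of three. The upper bound is achieved by tuning just the class priors. The lower bound comes from a balanced scheme that moves some parameters against the intended classes. If only the outputs for the tuned instance count, the worst-case ratio is $\Theta(d^2)$ in terms of $d$ alone, and $\Theta(\log n)$ in terms of the number $n$ of variables alone.

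## 1 Introduction

A multi-dimensional Bayesian network classifier (MDC) assigns an instance to a combination of classes [15]. When an expert finds one of its output probabilities too low, the parameters have to be tuned, preferably with little effect on the other outputs. Bolt and van der Gaag [4,5] proposed a heuristic with two ingredients. The direction of change is *monotone*: parameters that agree with the intended classes go up, and those that disagree go down. The amounts are *balanced*: the odds of all selected parameters change by a common factor. In [4] they bound the resulting changes in the output odds, and leave the optimality of the heuristic and the selection of parameters for further research.

Optimal tuning is understood in special cases. For the table of a single binary variable, Chan and Darwiche [7] showed that the least disturbing change shifts all relevant log-odds equally, each in the direction that helps the query. They also treated tables with disjoint families. General tuning problems are computationally hard [10], and later research has provided further heuristics [3] and search methods for small numbers of parameters [14]. To our knowledge, it has not been determined how much is lost by moving parameters in the helpful direction only.

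In this paper, we show that the monotone direction by itself can be far from optimal, whichever parameters and amounts are chosen. Our results concern strictly positive classifiers without arcs between their class variables, tuned for a fully observed instance. With $m$ class variables and at most $d$ class parents per feature, the worst-case loss is a factor $\Theta(\min\{m,d^2\})$ in the *exponent* of the bound on the output odds. The better tunings that we construct are themselves balanced, so the loss is due to the choice of direction. We also show that a loss of order $d^2$ persists when side effects on all other instances are ignored, although it then requires exponentially many variables.

Our tools come from the study of bounded polynomials. The use of Markov's inequality and Chebyshev polynomials follows Nisan and Szegedy [12]. For binary class variables, the inequality behind our first upper bound is the known bound on fractional block sensitivity by squared degree [1,2], whose proof we adapt to variables with more values. Our main contributions are the matching classifiers. One of them borrows from quantum walk search [11] the idea of building a reflection from local steps.

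Section 2 introduces tunings and the price of monotonicity. Upper bounds on this price are given in Sect. 3, and lower bounds in Sect. 4. Section 5 works through a small example, and Sect. 6 presents our conclusions. All propositions are proved in the appendix.

## 2 Preliminaries

We first fix our notation for classifiers and their tunings, and then describe how the disturbance caused by a tuning is measured.

### 2.1 Classifiers and Their Tunings

A *classifier* is a Bayesian network over $n$ finite variables, divided into class variables $\mathbf C=\{C_1,\dots,C_m\}$ and feature variables $\mathbf F$. As in [4], class variables have no parents, and arcs between features are allowed. Throughout the paper, all parameters are strictly positive.

The *scope* $S_j$ of probability table $j$ is the set of class variables occurring in it. We write $d\ge1$ for an upper bound on the sizes of the scopes, so every feature has at most $d$ class parents.

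We fix a complete instance $\mathbf f$ of $\mathbf F$ and an intended class combination. By renaming values we take this combination to be $\mathbf 0=(0,\dots,0)$. Arbitrary combinations are written $\mathbf u$, and $\mathbf u$ *meets* a scope if it is non-zero somewhere on it. For binary variables, $|\mathbf u|$ is the number of ones, $\mathbf 1$ is the all-one combination, and $\mathbf 1_i$ has a single one in position $i$.

A *tuning* replaces the tables by new strictly positive tables on the same graph. Original values carry a superscript $o$. We write $x_j(\mathbf u)$ for the entry of table $j$ that is compatible with $\mathbf u$ and $\mathbf f$.

**Definition 1.** *A tuning is* monotone *if, for every table $j$, we have $x_j(\mathbf 0)\ge x_j^o(\mathbf 0)$, and $x_j(\mathbf u)\le x_j^o(\mathbf u)$ for all $\mathbf u$ meeting $S_j$. A tuning of a classifier with binary variables is* balanced *if there is an $\alpha>1$ such that the odds of every changed parameter are multiplied by $\alpha$ or by $1/\alpha$.*

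Monotonicity places no condition on parameters incompatible with $\mathbf f$, and so allows any co-variation of such parameters.

The *penalty* of a tuning is the function

$$
h=\sum_j h_j,\qquad h_j(\mathbf u)=\ln\frac{x_j(\mathbf 0)}{x_j^o(\mathbf 0)}-\ln\frac{x_j(\mathbf u)}{x_j^o(\mathbf u)} .
$$

Each term $h_j$ depends only on the variables in $S_j$ and vanishes at $\mathbf 0$. For a monotone tuning, all terms are non-negative. The sensitivity function from [4] can now be written as

$$
\frac{\Pr(\mathbf u\mid\mathbf f)}{\Pr(\mathbf 0\mid\mathbf f)}=\psi(\mathbf u)\,e^{-h(\mathbf u)},\qquad\text{where }\ \psi(\mathbf u)=\frac{\Pr^o(\mathbf u\mid\mathbf f)}{\Pr^o(\mathbf 0\mid\mathbf f)} . \tag{1}
$$

We call $\psi(\mathbf u)$ the *weight* of $\mathbf u$. A tuning *dominates* another if its penalty is at least as large everywhere. By (1), it then gives $\Pr(\mathbf 0\mid\mathbf f)$ at least as high a value.

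### 2.2 The Disturbance Caused by a Tuning

Let $\operatorname{osc}$ denote the maximum of a function minus its minimum. The Chan–Darwiche distance [8] between two positive distributions is the oscillation of the logarithm of their ratio. We use this distance at three levels:

- $D_{\mathbf g}$ is the distance between $\Pr(\mathbf C\mid\mathbf g)$ and $\Pr^o(\mathbf C\mid\mathbf g)$, for an instance $\mathbf g$ of a possibly empty set of features;
- $D=\max_{\mathbf g}D_{\mathbf g}$ measures the disturbance of all outputs;
- $D_{\mathrm J}$ is the distance between the old and new joint distributions.

A ratio of marginal probabilities is a weighted average of ratios of joint probabilities. Together with (1), this gives

$$
\operatorname{osc}h=D_{\mathbf f}\le D\le D_{\mathrm J}.
$$

The quantity bounded in [4] is the largest absolute change in the log-odds of an output probability. It is at most $D$ by [8]. It is at least $D/2$, since the logarithm of a probability changes by no more than its log-odds. Our results for $D$ therefore carry over to that quantity, up to a factor of two.

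A *tuning problem* consists of a classifier, an instance, an intended combination, and a desired value $p$ with $p^o<p<1$, where $p^o=\Pr^o(\mathbf 0\mid\mathbf f)$. A tuning is *successful* if it yields $\Pr(\mathbf 0\mid\mathbf f)\ge p$. The required change in log-odds is

$$
\Delta=\ln\frac{p\,(1-p^o)}{(1-p)\,p^o},
$$

and every successful tuning has $D_{\mathbf f}\ge\Delta$.

**Definition 2.** *The* price of monotonicity *of a tuning problem is the infimum of $D$ over the successful monotone tunings, divided by its infimum over all successful tunings. The* local price *is the same ratio for $D_{\mathbf f}$.*

## 3 Guarantees for Monotone Tuning

A non-monotone tuning can let the changes in different tables cancel. In this section we limit what can be gained in this way. The first proposition shows that any tuning can be replaced by a very simple monotone one.

**Proposition 1.** *Consider a classifier with $m$ class variables and at most $d$ class parents per feature. Every tuning is dominated by a monotone tuning that changes only the class priors and satisfies*

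$$
D'_{\mathrm J}\le\min\Big\{m,\frac{\pi^2}{4}d^2\Big\}\cdot D_{\mathbf f},
$$

*where the prime refers to the monotone tuning.*

The proposition compares the largest of our measures with the smallest, and hence bounds both prices. For fixed $d$, tuning the priors is thus within a constant factor of optimal, regardless of the number of features and of the arcs between them.

If feature tables are adjusted as well, the local price is also bounded in terms of the number of variables.

**Proposition 2.** *In a classifier with $n$ variables, every tuning is dominated by a monotone tuning with $D'_{\mathbf f}\le 7(1+\ln n)\cdot D_{\mathbf f}$.*

Related polylogarithmic bounds are known for Boolean functions with few monomials [9]. In Proposition 2, the terms are arbitrary real functions on scopes of any size.

For the joint distance, substantial gains require arcs between features.

**Proposition 3.** *In a classifier without arcs between its features, every tuning is dominated by a monotone tuning with $D'_{\mathrm J}\le 2D_{\mathrm J}$.*

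## 4 Lower Bounds for Monotone Tuning

We now show that Propositions 1 and 2 can be improved by constant factors at most. Throughout this section the values $0<p^o<p<1$ are arbitrary, so the results apply to small as well as to large corrections.

**Proposition 4.** *Let $2\le d\le m$, let $\varepsilon>0$, and put $\phi=\min\{\pi/2,\ d/\sqrt m\}$. There is a tuning problem with the values $p^o,p$, with binary variables, $m$ class variables and at most $d$ class parents per feature, in which*

- *every successful monotone tuning has $D\ge(1-\varepsilon)\,m\Delta$;*
- *some successful balanced tuning has $D_{\mathrm J}\le(1+\varepsilon)\,\Delta/\sin^2\phi$.*

In this classifier, a monotone tuning in effect has to penalise each wrong class value separately. The $m$ penalties then accumulate at the combination in which all values are wrong. The balanced tuning cancels most of the surplus by following a Chebyshev polynomial.

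The difficulty is that other instances involve only some of the changed parameters, which could destroy the cancellation. We therefore connect the features so that each complete instance sees an initial segment of a sequence of small changes. Each such segment is close to a scaled copy of the whole sequence.

Since $\sin^2(2/\pi)>1/3$ and the sine is increasing and concave on $[0,\pi/2]$, we have $m\sin^2\phi\ge\frac13\min\{m,\pi^2d^2/4\}$. Propositions 1 and 4 thus give our main result.

**Corollary 1.** *For $2\le d\le m$, the supremum of the price of monotonicity, over classifiers with $m$ class variables and at most $d$ class parents per feature, lies between*

$$
\tfrac13\min\{m,\pi^2d^2/4\}\qquad\text{and}\qquad\min\{m,\pi^2d^2/4\}.
$$

*It equals $m$ whenever $m\le4d^2/\pi^2$.*

In the last case, the balanced tuning of Proposition 4 has a disturbance arbitrarily close to the unavoidable $\Delta$, while every monotone tuning has almost $m$ times as much.

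Proposition 4 uses parameters close to one, which a monotone tuning cannot lower without upsetting the outputs for other instances. One might expect the gap to disappear when these outputs are ignored. A different construction shows that it does not.

**Proposition 5.** *Let $d\ge3$ and $\varepsilon>0$. There is a tuning problem with the values $p^o,p$, with binary variables and at most $d$ class parents per feature, that has a successful balanced tuning with the following property. If $D_{\mathrm J}$ is its joint distance, then every successful monotone tuning has*

$$
D'_{\mathbf f}\ge(1-\varepsilon)\,d^2\cdot D_{\mathrm J}.
$$

Here the class variables are indexed by the points of a high-dimensional grid, and the likely rivals of $\mathbf 0$ are its axis-parallel hyperplanes. Every scope consists of nearby points, and so meets hardly more rivals than a single class variable does. A monotone tuning consequently gains almost nothing from the feature tables. Signed changes in the same tables still realise the full Chebyshev gain.

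By Proposition 2, a local price of $\rho$ requires at least $e^{\rho/7-1}$ variables. Our last proposition shows that exponentially many also suffice.

**Proposition 6.** *For every $d\ge2$ there is a tuning problem with the values $p^o,p$ and with $2^{O(d)}$ binary variables, in which every successful monotone tuning has $D_{\mathbf f}\ge d\Delta/7$, while some successful balanced tuning has $D_{\mathrm J}\le11\Delta$.*

In Propositions 5 and 6, the arcs between features serve only to control the effects on other instances. Deleting them, while keeping the entries $x_j(\mathbf u)$, affects none of the arguments about $D_{\mathbf f}$.

**Corollary 2.** *Over classifiers with at most $d\ge3$ class parents per feature, the supremum of the local price lies between $d^2$ and $\pi^2d^2/4$. Over classifiers with at most $n$ variables, it is $\Theta(\log n)$. Both statements also hold for classifiers without arcs between features.*

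## 5 An Example of Non-monotone Tuning

A local price above one already occurs in a small classifier. We base the example on a Boolean function due to Kushilevitz, reported in [13]. There are six binary class variables, each with $\Pr^o(C_i=1)=1/4$. There are ten unconnected binary features, with the scopes

$$
123,\ 134,\ 145,\ 156,\ 126,\ 235,\ 346,\ 245,\ 356,\ 246 .
$$

Every class variable lies in five scopes, and every pair in two. A feature is true with probability $0.5$ if at most one of its parents equals 1, and with probability $0.01$ otherwise. In the instance $\mathbf f$, all features are true.

The six combinations $\mathbf 1_i$ have weight $1/3$ each. The other non-zero combinations together have weight at most $0.02^2\,((4/3)^6-3)<0.0011$. Hence $p^o\approx1/3$. Suppose that an expert asks for $p=2/3$, so that the total weight of the non-zero combinations has to drop to $1/2$.

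By convexity, a successful tuning has $\sum_ih(\mathbf 1_i)\ge6\ln4$. For each scope and each $i$ in it, at least three pairs of class variables intersect the scope in just $i$. If all terms $h_j$ are non-negative, the penalties of the fifteen combinations with two ones therefore sum to at least $18\ln4$. Every successful monotone tuning thus has

$$
D_{\mathbf f}\ge\tfrac65\ln4>1.66 .
$$

Now let $\gamma=1.15$. We multiply the probability of a true feature by $\gamma^{-2}$, $\gamma$ or $\gamma^{-1}$ when one, two or three of its parents equal 1, respectively. The second of these changes works against the intended combination. The resulting penalty is

$$
h(\mathbf u)=10\ln\gamma\cdot\Big(|\mathbf u|-\binom{|\mathbf u|}{2}+t(\mathbf u)\Big),
$$

where $t(\mathbf u)$ counts the scopes on which $\mathbf u$ is all one. The bracket equals 1 for $|\mathbf u|\in\{1,2,6\}$, equals 0 for $|\mathbf u|\in\{0,4,5\}$, and is 0 or 1 for $|\mathbf u|=3$. Since $2/\gamma^{10}+0.0011<1/2$, the tuning is successful, and it has $D_{\mathbf f}=10\ln\gamma<1.40$.

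## 6 Conclusions

We have determined how far monotone tuning can be improved upon, for strictly positive classifiers with unconnected class variables and a fully observed instance. No tuning reduces the disturbance of the best adjustment of the class priors by more than a factor $\min\{m,\pi^2d^2/4\}$. Up to a constant, balanced schemes can gain this factor over all monotone tunings. The directions of the parameter changes are therefore an essential part of the optimisation problem.

Our lower bounds are worst-case results. They use large classifiers with extreme parameters and, for the bounds on all outputs, densely connected features. The gains available in classifiers learned from data remain to be studied. We have also left open the best constant in front of $d^2$, which lies between $1$ and $\pi^2/4$, and the joint dependence of the local price on $d$ and $n$.

## Appendix

We begin with three tools for the upper bounds. Markov's inequality states that a polynomial of degree at most $L$, whose values on $[0,1]$ lie in an interval of length $a$, has a derivative of absolute value at most $L^2a$ there. It has the following standard consequence [12].

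**Lemma 1.** *If $\varphi:\{0,1\}^k\to\mathbb R$ is a polynomial of degree at most $L$ with $\varphi(\mathbf 0)=0$, then $\sum_l\varphi(\mathbf 1_l)\le L^2\operatorname{osc}\varphi$.*

*Proof.* Let the arguments be independent bits that equal 1 with probability $t$. The expectation of $\varphi$ is a polynomial in $t$ of degree at most $L$, with values between $\min\varphi$ and $\max\varphi$. Its derivative at $0$ is $\sum_l\varphi(\mathbf 1_l)$. □

Let $T_r$ be the Chebyshev polynomial, with $T_r(\cos\theta)=\cos r\theta$. For an integer $K\ge1$ we put

$$
r=\Big\lceil\frac\pi2\sqrt K\Big\rceil,\qquad q(t)=\frac12\Big(1-T_r\big(1-2t\sin^2\tfrac{\pi}{2r}\big)\Big). \tag{2}
$$

The polynomial $q$ has degree $r$, with $q(0)=0$ and $q(1)=1$. Since $K\sin^2\frac{\pi}{2r}\le1$, it maps $[0,K]$ into $[0,1]$.

To *tilt* table $j$ by $w_j\ge0$, we multiply its original entries $x_j^o(\mathbf u)$ with $\mathbf u$ meeting $S_j$ by $e^{-w_j}$. In a feature table, the freed mass goes to the other values of the feature. A class table is renormalised, by a constant that lies in $[e^{-w_j},1]$. In both cases the change is monotone, and its penalty is $w_j$ if $\mathbf u$ meets $S_j$ and $0$ otherwise.

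Let $J$ be a set of tables that includes the class tables. By linear programming duality, the least total tilt $\sum_{j\in J}w_j$ needed to dominate a penalty $h$ equals

$$
\max\Big\{\sum_{\mathbf u\ne\mathbf 0}\nu(\mathbf u)h(\mathbf u)\ :\ \nu\ge0,\ \sum_{\mathbf u\text{ meets }S_j}\nu(\mathbf u)\le1\ \text{ for all }j\in J\Big\}. \tag{3}
$$

**Proof of Proposition 1.** Let $J$ consist of the class tables. Tilting them gives $D'_{\mathrm J}=\sum_iw_i$. The choice $w_i=\operatorname{osc}h$ dominates $h$, which proves the bound $m$.

For the other bound, take a vertex $\nu$ at which (3) is attained. This vertex is rational. Let $K$ be a common denominator, and form a list $\mathbf u^1,\dots,\mathbf u^k$ with $K\nu(\mathbf u)$ copies of each $\mathbf u$. Every class variable is non-zero in at most $K$ members of the list.

For $\mathbf y\in\{0,1\}^k$, let $t_i=\sum_{l:\,u^l_i\ne0}y_l$, so that $t_i\le K$. Take $q$ from (2), and let $\tilde q$ be the polynomial $q(t)/t$. Draw a combination $\mathbf U$ with independent coordinates, where

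$$
\mathbb P(U_i=0)=1-q(t_i),\qquad \mathbb P(U_i=v)=\tilde q(t_i)\sum_{l:\,u_i^l=v}y_l\quad(v\ne0).
$$

These numbers form a distribution, and are polynomials in $\mathbf y$ of degree at most $r$. Each term of $h$ involves at most $d$ coordinates, so $\varphi(\mathbf y)=\mathbb E\,h(\mathbf U)$ has degree at most $dr$. Moreover, $\varphi(\mathbf 0)=0$, $\varphi(\mathbf 1_l)=h(\mathbf u^l)$ and $\operatorname{osc}\varphi\le\operatorname{osc}h$. Lemma 1 gives

$$
K\sum_{\mathbf u}\nu(\mathbf u)h(\mathbf u)\le d^2\Big\lceil\frac\pi2\sqrt K\Big\rceil^2\operatorname{osc}h .
$$

Dividing by $K$ and letting $K$ grow through common denominators completes the proof. □

**Proof of Proposition 2.** Let $J$ consist of all $n$ tables. Tilting gives $D'_{\mathbf f}\le\sum_jw_j$, so it suffices to bound (3). Let $\nu$ be feasible, and put $\lambda=1+\ln n$ and $\tau=\lambda/(e-1)$.

Form a random list $\mathbf u^1,\dots,\mathbf u^k$ in which the numbers of copies of the combinations $\mathbf u$ are independent Poisson variables with means $\tau\nu(\mathbf u)$. Let $L_j$ count the members meeting $S_j$, and let $L=\max_jL_j$. Each $L_j$ is Poisson with mean at most $\tau$, so

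$$
\mathbb E\,e^{L+1}\le e\,n\,e^{(e-1)\tau}=e^{2\lambda}.
$$

As $\ln^2$ is concave and increasing on $[e,\infty)$, it follows that $\mathbb E(L+1)^2\le4\lambda^2$.

For a fixed list and $\mathbf y\in\{0,1\}^k$, let $U_i(\mathbf y)=u_i^l$ for the first $l$ with $y_l=1$ and $u^l_i\ne0$. If there is no such $l$, let $U_i(\mathbf y)=0$. Then $h_j(\mathbf U(\mathbf y))$ depends on at most $L_j$ bits, so $h(\mathbf U(\mathbf y))$ has degree at most $L$. Lemma 1 gives $\sum_lh(\mathbf u^l)\le L^2\operatorname{osc}h$. Taking expectations and dividing by $\tau$, we find

$$
\sum_{\mathbf u}\nu(\mathbf u)h(\mathbf u)\le4(e-1)\lambda\operatorname{osc}h\le7\lambda\operatorname{osc}h. \qquad\square
$$

**Proof of Proposition 3.** First restore each feature row whose entry compatible with $\mathbf f$ has moved in the non-monotone direction. This decreases no term $h_j$.

For fixed $\mathbf u$, the joint log-ratio is a constant plus one term per feature, and each term depends on that feature alone. Each term has a non-negative maximum and a non-positive minimum, being the log-ratio of two distributions. Replacing some terms by zero therefore neither raises the maximum of the sum nor lowers its minimum. So this step does not increase $D_{\mathrm J}$.

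Next replace the change in each class table $i$ by a tilt of $w_i=\max h_i\ge0$. This adds to $h_i$ a function with values in $[0,\operatorname{osc}h_i]$. The joint distance grows by at most $\sum_i\operatorname{osc}h_i$. This sum is the given tuning's distance $D_{\mathbf g}$ for the empty instance, and hence is at most its $D_{\mathrm J}$. □

For the lower bounds we use classifiers with binary variables, which we call *cascades*. The features of a cascade are ordered, and each has all earlier features as parents, in addition to its scope. The instance $\mathbf f$ sets all features to true. Every row in which some earlier feature is false equals $(\frac12,\frac12)$. A feature $j$ is thus specified by its scope and its entries $x^o_j(\mathbf u)$.

All class variables have the same prior odds $\kappa$ for the value 1. Once the features are fixed, the total weight of the non-zero combinations increases continuously from $0$ to $\infty$ with $\kappa$. We always choose $\kappa$ so that this total is $\omega=(1-p^o)/p^o$, which gives the prescribed value $p^o$.

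**Lemma 2.** *Let $h^*=h^*_1+\dots+h^*_M$, where each $h^*_s$ depends on a given set of class variables and vanishes at $\mathbf 0$. Let $\zeta>0$, and let $R$ be an integer with $R\zeta>\sum_s\max|h^*_s|$. Let the scopes of the first $RM$ features of a cascade run $R$ times through the $M$ given sets. For each feature $j$ belonging to a term $s$, the entries $x_j^o(\mathbf u)$ with $h_s^*(\mathbf u)\ne0$ can be fixed, as a function of $h_s^*(\mathbf u)$, $R$ and $\zeta$ only, such that the following holds. However the remaining entries and any further features are chosen, there is a balanced tuning with penalty $h^*$ and*

$$
D_{\mathrm J}\le\operatorname{osc}h^*+4\zeta .
$$

*Proof.* Put $\alpha=e^\zeta$. For an entry with $h_s^*(\mathbf u)\ne0$, let $\gamma=e^{-h_s^*(\mathbf u)/R}$, and choose $\beta\in\{\alpha,1/\alpha\}$ such that $\gamma$ lies strictly between $1$ and $\beta$. Take the new and original values to be

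$$
x=\frac{\beta-\gamma}{\beta-1},\qquad x^o=\frac x\gamma .
$$

Then $0<x<1$ and $1-x^o=(1-x)\beta/\gamma$. Hence $0<x^o<1$, and the odds are multiplied by $\beta$. Changing just these entries and their complements is a balanced tuning with penalty $h^*$.

Now consider the joint log-ratio at $\mathbf u$ and an arbitrary complete instance. It receives the following contributions:

- the $k\le R$ complete rounds preceding the first false feature give $-\frac kRh^*(\mathbf u)$, with $k=R$ if no feature is false;
- the true features of an incomplete round preceding it give at most $\zeta$ in absolute value;
- the first false feature gives $0$ or $\ln(\gamma/\beta)$, which is at most $\zeta$ in absolute value;
- later features give $0$.

Since $h^*(\mathbf 0)=0$, the number $\frac kRh^*(\mathbf u)$ lies between $\min h^*$ and $\max h^*$. The bound follows. □

A problem is called *$\delta$-concentrated* on a set $\mathcal B$ of non-zero combinations if the members of $\mathcal B$ have equal weights, with a total of at least $(1-\delta)\omega$.

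**Lemma 3.** *In a $\delta$-concentrated problem with $\delta<1$, the penalty of every successful tuning has an average of at least $\Delta+\ln(1-\delta)$ over $\mathcal B$. Conversely, a tuning is successful if*

$$
e^{-\min_{\mathcal B}h}+\delta\,e^{-\min h}\le e^{-\Delta}.
$$

*Proof.* By (1), success means that $\sum_{\mathbf u\ne\mathbf 0}\psi(\mathbf u)e^{-h(\mathbf u)}\le\omega e^{-\Delta}$. For the first statement, keep only the terms in $\mathcal B$ and apply Jensen's inequality. For the second, bound the terms inside and outside $\mathcal B$ separately. □

**Proof of Proposition 4.** Define

$$
P(\mathbf u)=\tfrac12\Big(1-T_d\big(1-2|\mathbf u|\sin^2(\phi/d)\big)\Big).
$$

Since $m\sin^2(\phi/d)\le1$, we have $0\le P\le1$. Also $P(\mathbf 0)=0$ and $P(\mathbf 1_i)=\sin^2\phi$. Let $h^*=(1+\varepsilon/2)\Delta P/\sin^2\phi$, and take as its terms the non-zero monomials of its multilinear expansion. Each monomial involves between $1$ and $d$ variables, and is non-zero only when all of them equal 1.

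Apply Lemma 2 with $\zeta=\varepsilon\Delta/8$. Set the remaining entries $x_j^o(\mathbf u)$ of these features to $1-\eta$, for a small $\eta>0$. For each pair of class variables, append a feature with entry $\eta$ when both equal 1, and $1-\eta$ otherwise. The number $n$ of variables does not depend on $\eta$.

The weights have the form

$$
\psi(\mathbf u)=\kappa^{|\mathbf u|}\,a_\eta(\mathbf u)\,\eta^{\binom{|\mathbf u|}2},
$$

where $a_\eta(\mathbf u)$ has a finite positive limit as $\eta\to0$. The combinations $\mathbf 1_i$ have equal weights by symmetry. These weights are at most $\omega$, so $\kappa$ remains bounded. The problem is therefore $\delta$-concentrated on $\{\mathbf 1_1,\dots,\mathbf 1_m\}$, with $\delta\to0$ as $\eta\to0$. By Lemmas 2 and 3, the balanced tuning with penalty $h^*$ has the stated distance, and is successful for small $\eta$.

Now take a successful monotone tuning. We may assume that $D\le m\Delta$. Consider a feature $j$ and a combination $\mathbf u$ that is not all one on $S_j$. Let $\mathbf g$ set all features preceding $j$ to true, and let $\mathbf g'$ in addition set feature $j$ to false. Then

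$$
\frac{\Pr(\mathbf u\mid\mathbf g')}{\Pr(\mathbf 0\mid\mathbf g')}=\frac{\Pr(\mathbf u\mid\mathbf g)}{\Pr(\mathbf 0\mid\mathbf g)}\cdot\frac{1-x_j(\mathbf u)}{1-x_j(\mathbf 0)} .
$$

The last fraction originally equals 1, and the other two change by a factor of at most $e^D$ each. Monotonicity gives $1-x_j(\mathbf 0)\le\eta$, and hence $1-x_j(\mathbf u)\le\eta e^{2m\Delta}$. For small $\eta$, it follows that

$$
h_j(\mathbf u)=\ln\frac{x_j(\mathbf 0)}{x_j(\mathbf u)}\le\xi,\qquad\text{where }\ \xi=-\ln\big(1-\eta e^{2m\Delta}\big).
$$

Tables with two or more class variables in their scope thus contribute at most $n\xi$ to $h(\mathbf 1_i)$. The rest of $h(\mathbf 1_i)$ comes from tables with scope $\{C_i\}$, which contribute the same amount to $h(\mathbf 1)$. Since all terms are non-negative, Lemma 3 gives

$$
D\ge h(\mathbf 1)\ge\sum_i\big(h(\mathbf 1_i)-n\xi\big)\ge m\big(\Delta+\ln(1-\delta)-n\xi\big).
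$$

The right-hand side does not depend on the tuning, and tends to $m\Delta$ as $\eta\to0$. □

The last two proofs need a bound on monotone tunings that refers to no instance other than $\mathbf f$.

**Lemma 4.** *Let $\mathcal B$ be a set of combinations of binary class variables. Suppose that every variable equals 1 in at most $K$ members, and that on every scope at most $L$ members are non-constant, with $L\ge2$. Then every monotone tuning satisfies*

$$
\sum_{\mathbf b\in\mathcal B}h(\mathbf b)\le(K+6L)\,D_{\mathbf f}.
$$

*Proof.* Select each member of $\mathcal B$ independently with probability $1/L$. Add the selected members modulo 2, and complement the result with probability $\frac12$. Call the outcome $\mathbf U$.

Fix a table $j$ with non-empty scope; other tables have $h_j=0$. The members that are constant on $S_j$ contribute at most $Kh_j(\mathbf 1)$ to $\sum_{\mathbf b}h_j(\mathbf b)$.

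For a member $\mathbf b$ that is non-constant on $S_j$, consider the event that $\mathbf b$ is the only such member selected and that $\mathbf U$ agrees with $\mathbf b$ on $S_j$. Given the first condition, the second has probability $\frac12$. The event therefore has probability at least $\frac1{2L}(1-\frac1L)^{L-1}\ge\frac1{6L}$. These events are disjoint and $h_j\ge0$, so

$$
\sum_{\mathbf b}h_j(\mathbf b)\le Kh_j(\mathbf 1)+6L\,\mathbb E\,h_j(\mathbf U).
$$

Summing over $j$ and using $\max h=D_{\mathbf f}$ proves the lemma. □

In both proofs we complete the cascade of Lemma 2 in the same way. For each of its $RM$ features, we set the free entries to $\frac12$, and append a feature with the same scope and with entries proportional to $1/x_j^o(\mathbf u)$. We then choose a list of constraints on the class variables, all satisfied by $\mathbf 0$. For each constraint we append a feature on its variables, with entry $\frac12$ if the constraint holds and $\eta/2$ otherwise, where $0<\eta<1$. The resulting weights are

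$$
\psi(\mathbf u)=\kappa^{|\mathbf u|}\,\eta^{\text{number of constraints violated by }\mathbf u}. \tag{4}
$$

**Proof of Proposition 5.** Let $N\ge3$ and $K\ge\omega$ be large integers, and index the class variables by the grid $V=\{1,\dots,N\}^K$. For each coordinate $k$ and value $v$, let $\mathcal B$ contain the indicator vector of $\{a\in V:a_k=v\}$. Then $|\mathcal B|=KN$, and every variable equals 1 in exactly $K$ members.

Take $r$ and $q$ from (2). Call a scope *short* if it consists of the points of a sequence $a^1,\dots,a^d$, repetitions allowed, in which consecutive points differ in at most $r$ coordinates. Two consecutive points are separated by at most $2r$ members of $\mathcal B$. Hence at most $L=2rd$ members are non-constant on a short scope. All scopes in our classifier will be short.

*The penalty.* Equip $\mathbb R^V$ with the standard inner product divided by $|V|$. Let $E_k$ be the operator that averages over coordinate $k$, and put

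$$
\Lambda=\sum_{k=1}^K(I-E_k),\qquad W=I-2q(\Lambda).
$$

The $E_k$ are commuting orthogonal projections, so $\Lambda$ is symmetric with eigenvalues in $\{0,\dots,K\}$. Thus $W$ is symmetric and has norm at most 1. The matrix $\Lambda$ links only points that differ in at most one coordinate, so $W_{aa'}=0$ whenever $a$ and $a'$ differ in more than $r$ coordinates. Furthermore, $\Lambda\mathbf 1=0$, and $\Lambda$ fixes $\mathbf b-\mathbf 1/N$ for each $\mathbf b\in\mathcal B$. From $q(0)=0$ and $q(1)=1$ we obtain

$$
W\mathbf 1=\mathbf 1,\qquad W(\mathbf b-\mathbf 1/N)=-(\mathbf b-\mathbf 1/N).
$$

Let $Z_{\mathbf u}$ be the diagonal matrix with entries $1-2u_a$, and define

$$
P(\mathbf u)=\tfrac12\big(1-\langle\mathbf 1,(WZ_{\mathbf u})^d\,\mathbf 1\rangle\big).
$$

Then $0\le P\le1$ and $P(\mathbf 0)=0$. Absorbing the leftmost $W$ into $\mathbf 1$ and expanding gives

$$
P(\mathbf u)=\frac1{2|V|}\sum_{a^1,\dots,a^d}W_{a^1a^2}\cdots W_{a^{d-1}a^d}\Big(1-\prod_{l=1}^d(1-2u_{a^l})\Big).
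$$

Each non-zero term has a short scope and vanishes at $\mathbf 0$.

For $\mathbf b\in\mathcal B$, consider the plane spanned by $\mathbf 1$ and $\mathbf b$. On this plane, $W$ is the reflection in the line through $\mathbf 1$, and $Z_{\mathbf b}$ is the reflection in the line through $\mathbf 1-\mathbf b$. The angle between these lines is $\theta=\arcsin N^{-1/2}$. So $WZ_{\mathbf b}$ rotates the plane by $2\theta$, and

$$
P(\mathbf b)=\sin^2(d\theta),
$$

which is positive for large $N$. Fix $\Delta'>\Delta$ and $\zeta>0$, and apply Lemma 2 to $h^*=\Delta'P/\sin^2(d\theta)$, with the non-zero terms above.

*The constraints.* A *line* is a set of $N$ grid points that differ in one coordinate only. We impose two kinds of constraint:

1. if $a'$ and $a''$ arise from $a$ by changing one coordinate each, and these coordinates are different, then $u_{a'}$ and $u_{a''}$ do not both differ from $u_a$;
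2. no three distinct points on a line carry exactly two ones.

Their scopes are short because $d\ge3$. They are satisfied by $\mathbf 0$, by $\mathbf 1$ and by the members of $\mathcal B$.

There are no other solutions. A non-constant solution $\mathbf u$ is non-constant on some line, say in direction $k$. Every point of that line has a neighbour on it with a different value. By the first constraint, changing any single other coordinate of such a point leaves its value unchanged. Adjacent parallel lines thus carry the same non-constant pattern. By repeating the argument, we find that $u_a$ depends on $a_k$ only. By the second constraint the pattern contains exactly one 1, so $\mathbf u\in\mathcal B$.

By (4), the members of $\mathcal B$ have equal weights, each at most $\omega/(KN)\le1$. Hence $\kappa\le1$, and $\mathbf 1$ also has weight at most $\omega/(KN)$. Every other non-zero combination has weight at most $\eta$. For small $\eta$, the problem is therefore $\delta$-concentrated on $\mathcal B$ with $\delta=2/(KN)$.

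*The comparison.* We have $h^*\ge0$ everywhere and $h^*=\Delta'$ on $\mathcal B$. For large $K$, the balanced tuning is therefore successful by Lemma 3. By Lemmas 2, 3 and 4, this tuning and any successful monotone tuning satisfy, respectively,

$$
D_{\mathrm J}\le\frac{\Delta'}{\sin^2(d\theta)}+4\zeta,\qquad D'_{\mathbf f}\ge\frac{KN}{K+12rd}\big(\Delta+\ln(1-\delta)\big).
$$

As $r=O(\sqrt K)$, the second bound tends to $N\Delta$ when $K\to\infty$. Also, $N\sin^2(d\theta)\to d^2$ when $N\to\infty$. The proposition follows by choosing first $N$ large, then $\Delta'-\Delta$ and $\zeta$ small, then $K$ large, and finally $\eta$ small. □

**Proof of Proposition 6.** Let $m=d^2$ and $s_i=1-2u_i$, and put $Q(\mathbf u)=T_d\big(\frac1m\sum_is_i\big)$. Then $|Q|\le1$ and $Q(\mathbf 0)=1$. Since $1\le d\arcsin(1/d)\le\pi/2$, we also have

$$
Q(\mathbf 1_i)=\cos\big(2d\arcsin(1/d)\big)<0 .
$$

We reduce the number of terms of $Q$ by sampling, as in [6]. By the Chebyshev recurrence, the absolute values of the coefficients of $T_d$ sum to some $A\le3^d$. Hence $Q=A\cdot\mathbb E\chi$, where $\chi$ is a random signed product of at most $d$ of the $s_i$. Let $Q'$ be the average of $M=32\cdot9^d(m+1)$ independent samples of $A\chi$. By Hoeffding's inequality, each $\mathbf u$ satisfies

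$$
\mathbb P\big(|Q'(\mathbf u)-Q(\mathbf u)|>\tfrac14\big)\le2e^{-M/(32A^2)}\le2e^{-m-1}.
$$

A union bound over the $2^m$ combinations shows that some sample has $|Q'-Q|\le\frac14$ everywhere.

For this sample, let $h^*=4\Delta\,(Q'(\mathbf 0)-Q')$. Then $h^*(\mathbf 1_i)\ge2\Delta$ and $\operatorname{osc}h^*\le10\Delta$. The function $h^*$ is a sum of $M$ terms on at most $d$ variables each. These terms vanish at $\mathbf 0$, and their maximal absolute values sum to at most $8\cdot3^d\Delta$. Lemma 2, with $\zeta=\Delta/4$ and $R=32\cdot3^d+1$, gives a balanced tuning with $D_{\mathrm J}\le11\Delta$.

Complete the cascade with the constraints that no two class variables both equal 1. It then has at most $m+2RM+m^2=2^{O(d)}$ variables. By (4) we have $\kappa\le\omega$, and the problem is $\delta$-concentrated on $\{\mathbf 1_1,\dots,\mathbf 1_m\}$ with $\delta\to0$ as $\eta\to0$. For small $\eta$, the balanced tuning is successful by Lemma 3.

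Finally, apply Lemma 4 with $K=1$ and $L=d$, and note that $1+6d<7d$. Together with Lemma 3, it shows that for small $\eta$ every successful monotone tuning has

$$
D_{\mathbf f}\ge\frac{d^2}{1+6d}\big(\Delta+\ln(1-\delta)\big)\ge\frac{d\Delta}{7}. \qquad\square
$$
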